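# VISCOSITY ALGORITHMS FOR EQUILIBRIUM PROBLEMS AND NONSPREADING-TYPE MAPPINGS IN HADAMARD SPACES: THE EXACT RANGE OF VARIABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu and Mewomo gave an implicit viscosity-type proximal point algorithm for finitely many monotone equilibrium problems and a fixed point problem in an Hadamard space. Their mapping is generalized asymptotically nonspreading, asymptotically regular and, in effect, nonexpansive. We remove the last two assumptions and relax the first to
$$d^2(Tx,Ty)\le a\,d^2(Tx,y)+b\,d^2(Ty,x)+c\,d^2(x,y),$$
where $(a,b,c)$ varies in a closed subset $\Sigma$ of the standard triangle. We assume that a common solution exists and that the weights and step sizes satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\lambda_n^2\to0$. For coefficients depending only on $x$, an explicit form of the algorithm converges strongly to a solution for all data and all choices of powers of $T$ if and only if $\Sigma$ omits $(0,0,1)$ and at least one other vertex. For coefficients depending on $x$ and $y$, the exact condition is that $\Sigma$ miss one of the sides $a=0$, $b=0$. In that case we require either a proper domain, or the inequality for all iterates together with powers tending to infinity. The same results hold for the implicit algorithm whenever it is solvable. We also show that generalized asymptotically nonspreading mappings with a fixed point are asymptotically regular at the sharp uniform rate $n^{-1/2}$.

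**Key Words and Phrases:** Equilibrium problems, nonspreading mappings, hybrid mappings, asymptotic regularity, viscosity iterations, Hadamard space.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 49J40.

## 1. Introduction

Let $T$ be a self-mapping of a nonempty subset $C$ of a metric space $(X,d)$, and put $F(T)=\{x\in C:Tx=x\}$. Recall that $T$ is

(i) *nonexpansive* if it is $1$-Lipschitz, and a *contraction* with coefficient $\rho$ if it is $\rho$-Lipschitz with $0\le\rho<1$;

(ii) *quasinonexpansive* if $F(T)\ne\emptyset$ and $d(Tx,p)\le d(x,p)$ for all $x\in C$, $p\in F(T)$;

(iii) *nonspreading* [10, 11] if $2d^2(Tx,Ty)\le d^2(Tx,y)+d^2(Ty,x)$ for all $x,y\in C$.

Naraghirad [16] imposed a nonspreading inequality on every iterate of $T$, and Phuengrattana [17] let its coefficients depend on the point. In the terminology of [17], $T$ is *generalized asymptotically nonspreading* if there are $\gamma<1$ and functions $a,b:C\to[0,\gamma]$ with $0<a+b\le1$ such that
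$$d^2(T^nx,T^ny)\le a(x)d^2(T^nx,y)+b(x)d^2(T^ny,x)\quad\forall x,y\in C,\ n\ge1.\tag{1.1}$$

**Example 1.1.** If $T$ is quasinonexpansive and $T(C)=F(T)$, then $T^n=T$ and $d(Tx,Ty)\le\min\{d(Tx,y),d(Ty,x)\}$. So (1.1) holds with $a=b=\frac12$. One such mapping on $\mathbb R$ is
$$Tx=\begin{cases}-x,&x\in\{\frac12,\frac14,\frac16,\dots\},\\ \min\{x,0\},&\text{otherwise.}\end{cases}$$
It is discontinuous, and it moves the point $\frac12$ without bringing it closer to the fixed point $0$.

The equilibrium problem for $f:C\times C\to\mathbb R$ asks for $p\in C$ with $f(p,y)\ge0$ for all $y\in C$. We write $EP(f,C)$ for its solution set. Kumam and Chaipunya [12] studied its resolvents $J^f_\lambda$ in Hadamard spaces under conditions (A1)–(A4) of Section 2.3. Izuchukwu and Mewomo combined these resolvents with Moudafi's viscosity method [15] and obtained the following result.

**Theorem 1.2.** [8, Theorem 3.1] Let $C$ be a closed convex subset of an Hadamard space, let $f_1,\dots,f_N$ satisfy (A1)–(A4), and let $g:C\to C$ be a contraction with coefficient $\rho$. Let $T:C\to C$ be generalized asymptotically nonspreading, uniformly $L$-Lipschitzian and asymptotically regular, with $\Gamma=F(T)\cap\bigcap_iEP(f_i,C)\ne\emptyset$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\lambda_n\ge\lambda>0$ and $L<(1-\alpha_n\rho)/(1-\alpha_n)$. Then the sequence given by
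$$y_n=J^{f_N}_{\lambda_n}\circ\dots\circ J^{f_1}_{\lambda_n}x_n,\qquad x_n=\alpha_ng(y_n)\oplus(1-\alpha_n)T^ny_n\tag{1.2}$$
converges strongly to the unique point $w$ with $w=P_\Gamma g(w)$.

The step-size condition is printed in [8] as $0<\lambda_n\le\lambda$, but the proof there uses a lower bound; see Remark 3.11. Letting $n\to\infty$ in the condition on $L$ gives $L\le1$. Hence Theorem 1.2 applies only to nonexpansive mappings, and not to the discontinuous examples that motivate (1.1) in [8, 17].

The strong convergence theorems known to us for discontinuous mappings of this kind either modify $T$ or assume more of it. In Hilbert spaces, Kurokawa and Takahashi [13] use Cesàro means of a nonspreading mapping, and Cianciaruso et al. [5] average it with the identity. Khatibzadeh and Mohebbi [9] treat strongly quasinonexpansive mappings in Hadamard spaces. Sulaver [18] treats such a mapping together with one equilibrium problem in a Hilbert space, under the sharp condition $\alpha_n/\lambda_n^2\to0$. The mapping in Example 1.1 is not strongly quasinonexpansive.

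We prove Theorem 1.2 without continuity, asymptotic regularity or averaging, and we determine which coefficients can be allowed. Fix a continuous strictly increasing $\eta:[0,\infty)\to[0,\infty)$ with $\eta(0)=0$, and put $D(x,y)=\eta(d(x,y))$. The main case is $D=d^2$. Let $\Sigma$ be a nonempty closed subset of the triangle $\{(a,b,c)\in[0,1]^3:a+b+c=1\}$, and consider
$$D(Tx,Ty)\le a\,D(Tx,y)+b\,D(Ty,x)+c\,D(x,y).\tag{1.3}$$

**Definition 1.3.** The mapping $T$ is *pointwise $\Sigma$-hybrid* if for each $x\in C$ there is $(a,b,c)\in\Sigma$ such that (1.3) holds for all $y\in C$. It is *pairwise $\Sigma$-hybrid* if for each $(x,y)\in C\times C$ there is $(a,b,c)\in\Sigma$ such that (1.3) holds.

Constant coefficients with $a=b$ were studied by Aoyama and Kohsaka [1], and coefficients depending on $x$ by Lin, Chuang and Yu [14]. The use of $\eta$ follows Suzuki [19]. Our results involve a vertex condition and a side condition:

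**(V)** $(0,0,1)\notin\Sigma$, and at least one of $(1,0,0)$, $(0,1,0)$ is not in $\Sigma$.

**(S)** $\Sigma$ is disjoint from at least one of the sides $\{a=0\}$, $\{b=0\}$.

Clearly (S) implies (V). Under the assumptions on the solution set and parameters stated in the abstract, Theorem 3.7 gives strong convergence in the following three cases. Theorem 3.10 shows that in each case the condition on $\Sigma$ is necessary.

| Mapping | Domain | Powers $T^{k_n}$ | Condition |
|---|---|---|---|
| $T$ pointwise $\Sigma$-hybrid | closed convex | any $k_n\ge1$ | (V) |
| $T$ pairwise $\Sigma$-hybrid | closed convex, proper | any $k_n\ge1$ | (S) |
| every $T^n$ pairwise $\Sigma$-hybrid | closed convex | $k_n\to\infty$ | (S) |

The first case contains Theorem 1.2. It uses (1.1) only for $n=1$, and it allows one evaluation of $T$ per step.

The closest precedent for our method is the proof by Suzuki [19] and Kohsaka [10] that bounded orbits are asymptotically regular when $a=b=\frac12$. We need a version of this that allows variable coefficients and perturbed orbits.

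## 2. Preliminaries

From now on $C$ is a nonempty closed convex subset of an Hadamard space $X$. We call $C$ *proper* if its closed bounded subsets are compact.

### 2.1. Geometry of Hadamard spaces

An Hadamard space is a complete geodesic space in which
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)\tag{2.1}$$
for all points $x,y,z$ and all $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$. The quasilinearization of Berg and Nikolaev [4] is
$$\langle\overrightarrow{xy},\overrightarrow{uv}\rangle=\tfrac12\big(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\big).$$

**Lemma 2.1.** [2, 4, 10] Let $x,y,u,v\in X$ and $t\in[0,1]$.

(i) $d((1-t)x\oplus ty,(1-t)u\oplus tv)\le(1-t)d(x,u)+td(y,v)$.

(ii) $\langle\overrightarrow{xy},\overrightarrow{uv}\rangle\le d(x,y)d(u,v)$.

(iii) The nearest point projection $P_C$ is well defined and nonexpansive. A point $w\in C$ equals $P_Cx$ if and only if $\langle\overrightarrow{wx},\overrightarrow{zw}\rangle\ge0$ for all $z\in C$.

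(iv) If $T:C\to C$ is quasinonexpansive, then $F(T)$ is closed and convex.

### 2.2. The notion of Δ-convergence

For a bounded sequence $\{x_n\}$, the function $y\mapsto\limsup_nd(y,x_n)$ has a unique minimizer, called the asymptotic center. The sequence *Δ-converges* to $x$ if $x$ is the asymptotic center of each of its subsequences. In that case every $\{y_n\}$ with $d(x_n,y_n)\to0$ also Δ-converges to $x$.

**Lemma 2.2.** [2, Chapter 3] Every bounded sequence in $C$ has a subsequence that Δ-converges to a point of $C$. If $\{x_n\}\subset C$ Δ-converges to $x$ and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, then $\varphi(x)\le\liminf_n\varphi(x_n)$.

### 2.3. Fundamental properties of resolvent operators

We consider bifunctions $f:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $f(x,\cdot)$ is convex and lower semicontinuous;

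(A4) $\limsup_{t\downarrow0}f((1-t)x\oplus tz,y)\le f(x,y)$.

**Theorem 2.3.** [12, Theorem 5.2 and Proposition 5.4] Let $f$ satisfy (A1)–(A4) and let $\lambda>0$. For each $x\in C$ there is exactly one point $z=J^f_\lambda x$ in $C$ with
$$f(z,y)+\lambda^{-1}\langle\overrightarrow{xz},\overrightarrow{zy}\rangle\ge0\quad\forall y\in C.\tag{2.2}$$
The mapping $J_\lambda^f:C\to C$ is nonexpansive.

The following consequences are standard.

**Lemma 2.4.** Let $f$ satisfy (A1)–(A4), and let $z=J^f_\lambda x$.

(i) $EP(f,C)=\{p\in C:f(y,p)\le0\ \forall y\in C\}$. In particular, this set is closed and convex.

(ii) $d^2(z,p)\le d^2(x,p)-d^2(x,z)$ for all $p\in EP(f,C)$.

(iii) $f(y,z)\le\lambda^{-1}d(x,z)d(z,y)$ for all $y\in C$.

*Proof.* One inclusion in (i) follows from (A2). Conversely, let $f(\cdot,p)\le0$ and put $y_t=(1-t)p\oplus ty$. Then $0=f(y_t,y_t)\le tf(y_t,y)$ by (A1) and (A3), so $f(p,y)\ge0$ by (A4).

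By (A2) and (2.2), $\lambda f(y,z)\le\langle\overrightarrow{xz},\overrightarrow{zy}\rangle$. Taking $y=p$ gives (ii), and Lemma 2.1(ii) gives (iii). ∎

## 3. Strong convergence analysis

### 3.1. The asymptotic behaviour of hybrid mappings

In this subsection $T:C\to C$ has a fixed point. Since $\Sigma$ is compact, (V) means that for some $\gamma\in(0,1)$ we have $c\le\gamma$ on $\Sigma$, and either $a\le\gamma$ on $\Sigma$ or $b\le\gamma$ on $\Sigma$.

**Lemma 3.1.** Let $\Sigma$ satisfy (V) and let $T$ be pairwise $\Sigma$-hybrid. Then $T$ is quasinonexpansive. Moreover, let $p\in F(T)$, let $t\in[0,1]$, and let $\{z_n\}\subset C$ be bounded with $d(z_n,Tz_n)\to0$. If $p_n=(1-t)p\oplus tz_n$ Δ-converges to $\bar p$, then $\bar p\in F(T)$.

*Proof.* Suppose that $a\le\gamma$ on $\Sigma$. If instead $b\le\gamma$, reverse the order of the pairs used below.

For the pair $(x,p)$, inequality (1.3) reads $(1-a)D(Tx,p)\le(1-a)D(x,p)$. So $T$ is quasinonexpansive.

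Let $\{x_n\}\subset C$ be bounded, so that $\{Tx_n\}$ is bounded too. Apply (1.3) to $(x_n,z_n)$ and replace $Tz_n$ by $z_n$. Since $\eta$ is uniformly continuous on bounded intervals and $1-a\ge1-\gamma$, we get $D(Tx_n,z_n)\le D(x_n,z_n)+o(1)$. As $\eta$ is continuous and strictly increasing,
$$d(Tx_n,z_n)\le d(x_n,z_n)+o(1).\tag{3.1}$$

Put $r_n=d(p,z_n)$. Then $d(Tp_n,p)\le tr_n$, and $d(Tp_n,z_n)\le(1-t)r_n+o(1)$ by (3.1). Hence (2.1) yields
$$d^2(Tp_n,p_n)\le\big[(1-t)t^2+t(1-t)^2-t(1-t)\big]r_n^2+o(1)=o(1).$$
We may therefore use (3.1) with $p_n$ in place of $z_n$ and with $x_n=\bar p$. This gives $\limsup d(T\bar p,p_n)\le\limsup d(\bar p,p_n)$. Uniqueness of the asymptotic center gives $T\bar p=\bar p$. ∎

By a *ball* we mean a set $K=\{x\in C:d(x,p)\le R\}$ with $p\in F(T)$ and $R>0$. A quasinonexpansive mapping sends each ball into itself.

**Definition 3.2.** A *$\delta$-chain* is a finite sequence $z_0,\dots,z_m$ with $d(z_{l+1},Tz_l)\le\delta$ for $0\le l<m$. We call $T$ *chain regular* if for every ball $K$ and every $\sigma>0$ there are $m\ge1$ and $\delta>0$ such that $d(z_m,Tz_m)\le\sigma$ for every $\delta$-chain $z_0,\dots,z_m$ in $K$.

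The next proof can be read as a random walk on pairs of indices, a viewpoint used for Mann iterations in [6]. Variable coefficients may push the two indices apart. We prevent this by rescaling the distance between indices and choosing, for each pair, the order in which (1.3) is applied.

**Lemma 3.3.** If $\Sigma$ satisfies (V) and $T$ is pointwise $\Sigma$-hybrid, then $T$ is chain regular.

*Proof.* Let $z_0,\dots,z_m$ be a $\delta$-chain in a ball of radius $R$, and put $z_{m+1}=Tz_m$. Let $(a_l,b_l,c_l)$ be the coefficients belonging to $z_l$. Write $D_{i,j}=D(z_i,z_j)$, $B=\eta(2R)$ and
$$\omega=2\sup\{|\eta(s)-\eta(t)|:s,t\in[0,2R],\ |s-t|\le2\delta\}.$$
For $0\le i<j\le m$, apply (1.3) to $(z_i,z_j)$ and to $(z_j,z_i)$. We obtain
$$D_{i+1,j+1}\le\pi_1D_{i+1,j}+\pi_2D_{i,j+1}+\pi_3D_{i,j}+\omega\tag{3.2}$$
both for $\pi=(a_i,b_i,c_i)$ and for $\pi=(b_j,a_j,c_j)$.

**Step 1.** We choose between these two triples. Put
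$$\Lambda=(1-\gamma)^{-1/2},\qquad r_l=\sqrt{(1-b_l)/(1-a_l)}\in[0,\infty],\qquad \nu_l=\min\{\Lambda,\max\{\Lambda^{-1},r_l\}\}.$$
We claim that one of the triples satisfies
$$(1-\pi_1)\nu_i\le(1-\pi_2)\nu_j.\tag{3.3}$$
The first does if $\nu_i\nu_j\ge1$ and $\nu_i\le r_i$, because then
$$(1-a_i)\nu_i\le(1-b_i)/\nu_i\le(1-b_i)\nu_j.$$
The second does if $\nu_i\nu_j\le1$ and $\nu_j\ge r_j$, because then
$$(1-b_j)\nu_i\le(1-a_j)\nu_j^2\nu_i\le(1-a_j)\nu_j.$$

Suppose $a\le\gamma$ on $\Sigma$. Then $r_l\le\Lambda$, so $\nu_l\ge r_l$ for all $l$. If $\nu_i\nu_j\le1$, the second triple works. Otherwise $\nu_i>\Lambda^{-1}$, so $\nu_i=r_i$ and the first works.

Suppose $b\le\gamma$ on $\Sigma$. Then $r_l\ge\Lambda^{-1}$, so $\nu_l\le r_l$ for all $l$. If $\nu_i\nu_j\ge1$, the first triple works. Otherwise $\nu_j<\Lambda$, so $\nu_j=r_j$ and the second works. This proves the claim.

**Step 2.** We estimate the change in the rescaled gap $G_{i,j}=\sum_{l=i}^{j-1}\nu_l$. The gaps of the three pairs on the right of (3.2) exceed $G_{i+1,j+1}$ by
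$$\xi_1=-\nu_j,\qquad\xi_2=\nu_i,\qquad\xi_3=\nu_i-\nu_j.$$
For the triple chosen in Step 1, (3.3) says that $\sum_k\pi_k\xi_k\le0$. Also $|\xi_k|\le\Lambda$ and
$$\sum_k\pi_k\xi_k^2\ge(1-\pi_3)\Lambda^{-2}\ge\Lambda^{-4}.$$
Let $0<\theta\le\Lambda^{-1}$ and put $q=(1+\theta^2/(3\Lambda^4))^{-1}<1$. Since $e^{-s}\ge1-s+s^2/3$ for $|s|\le1$,
$$q\sum_k\pi_ke^{-\theta\xi_k}\ge1.\tag{3.4}$$

**Step 3.** We show by induction on $i+j$ that
$$B-D_{i,j}\ge Be^{-\theta G_{i,j}}-Bq^i-\frac{\omega}{1-q}\qquad(0\le i\le j\le m+1).\tag{3.5}$$
If $i=j$, the left side equals $B$. If $i=0$, the left side is nonnegative and the right side is nonpositive. So (3.5) holds in both cases.

Now let $0\le i<j\le m$. We use in turn (3.2) together with $D\le B$, the induction hypothesis, and (3.4):
$$\begin{aligned}B-D_{i+1,j+1}&\ge q\big[\pi_1(B-D_{i+1,j})+\pi_2(B-D_{i,j+1})+\pi_3(B-D_{i,j})\big]-\omega\\&\ge Be^{-\theta G_{i+1,j+1}}\,q\sum_k\pi_ke^{-\theta\xi_k}-Bq^{i+1}-\frac{q\omega}{1-q}-\omega\\&\ge Be^{-\theta G_{i+1,j+1}}-Bq^{i+1}-\frac{\omega}{1-q}.\end{aligned}$$
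This proves (3.5). Taking $(i,j)=(m,m+1)$ gives
$$D(z_m,Tz_m)\le B\theta\Lambda+Bq^m+\frac{\omega}{1-q}.$$
The right side is at most $\eta(\sigma)$ if we choose first $\theta$ small, then $m$ large and $\delta$ small. ∎

When the coefficients depend on both points, we use compactness or the higher iterates instead.

**Lemma 3.4.** If $\Sigma$ satisfies (S), $C$ is proper and $T$ is pairwise $\Sigma$-hybrid, then $T$ is chain regular.

*Proof.* Suppose not. Then there are a ball $K$, a number $\sigma>0$ and, for each $m$, a $(1/m)$-chain $z^m_0,\dots,z^m_m$ in $K$ with $d(z^m_m,Tz^m_m)>\sigma$.

Let $\mathcal G\subset K\times K$ be the closure of the graph of $T|_K$. By a diagonal argument, along a subsequence of $m$ we have $z^m_{m-l}\to q_l$ for every $l\ge0$. Then $(q_{l+1},q_l)\in\mathcal G$. Since $\Sigma$ is compact, for any $(x,x'),(y,y')\in\mathcal G$ there is $(a,b,c)\in\Sigma$ with
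$$D(x',y')\le aD(x',y)+bD(y',x)+cD(x,y).\tag{3.6}$$

Call a nonempty compact set $\Omega\subset K$ *backward invariant* if each $x'\in\Omega$ has a predecessor in $\Omega$, that is, a point $x\in\Omega$ with $(x,x')\in\mathcal G$. The set of cluster points of $\{q_l\}$ is backward invariant. By compactness, so is the intersection of any nested family of backward invariant sets. Zorn's lemma therefore gives a minimal backward invariant set $\Omega$ consisting of cluster points of $\{q_l\}$.

Let $M$ be the maximum of $D$ on $\Omega\times\Omega$. Choose $x'\in\Omega$ such that $\Omega'=\{y'\in\Omega:D(x',y')=M\}$ is nonempty, and let $x\in\Omega$ be a predecessor of $x'$. Let $y\in\Omega$ be a predecessor of some $y'\in\Omega'$. If $a>0$ on $\Sigma$, then (3.6) forces $D(x',y)=M$. If $b>0$ on $\Sigma$, the same follows from (3.6) with the two pairs interchanged. So $\Omega'$ is backward invariant, and $\Omega'=\Omega$. Thus $x'\in\Omega'$ and $M=0$.

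Hence $\Omega=\{p\}$ with $(p,p)\in\mathcal G$. Lemma 3.1 with $t=1$ gives $p\in F(T)$. Quasinonexpansiveness then gives $d(q_l,p)\le d(q_{l+1},p)$ for all $l$. Since $p$ is a cluster point of $\{q_l\}$, we get $q_0=p$. Along the subsequence, $d(z_m^m,Tz_m^m)\le2d(z_m^m,p)\to0$, a contradiction. ∎

**Lemma 3.5.** If $\Sigma$ satisfies (S) and every $T^n$ is pairwise $\Sigma$-hybrid, then $d(T^nx,T^{n+1}x)\to0$ uniformly on each ball.

*Proof.* There is $\kappa\in(0,1)$ such that $a\ge1-\kappa$ on $\Sigma$ or $b\ge1-\kappa$ on $\Sigma$. Let $x$ lie in a ball of radius $R$, and write $D_{i,j}=D(T^ix,T^jx)$.

For $1\le h\le i$, apply (1.3) to $T^h$ and the pair $(T^{i-h}x,T^ix)$ in the first case, and to the reversed pair in the second. The term with coefficient at least $1-\kappa$ vanishes, so
$$D_{i,i+h}\le\kappa\max\{D_{i-h,i+h},D_{i-h,i}\}.$$
Start from $(n,n+1)$. After $l$ applications of this inequality, the indices differ by at most $2^l$ and the first is at least $n+1-2^l$. Hence $D_{n,n+1}\le\kappa^l\eta(2R)$ whenever $2^l\le n+1$. ∎

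If $T$ satisfies (1.1), we may increase $a,b$ to $\frac12(1+a-b)$ and $\frac12(1+b-a)$. Thus $T$ is pointwise $\Sigma$-hybrid with $D=d^2$ and
$$\Sigma=\{(s,1-s,0):|2s-1|\le\gamma\},\tag{3.7}$$
and this set satisfies (S). For this class we can find the exact order of asymptotic regularity.

**Theorem 3.6.** Let $T$ be generalized asymptotically nonspreading and let $p\in F(T)$. Then
$$d(T^nx,T^{n+1}x)\le\frac{4\,d(x,p)}{\sqrt{n+1}}\quad\forall x\in C,\ n\ge1.$$
The order $n^{-1/2}$ in this bound is optimal, even for nonexpansive $T$ in a Hilbert space.

*Proof.* Choose $l\ge1$ with $2^l\le n+1<2^{l+1}$. For $0\le j\le l$ put $p_j=T^{n+1-2^j}x$ and $e_j=d^2(p_j,T^{n+1}x)$.

For $j<l$, the mapping $T^{2^j}$ sends $p_{j+1}$ to $p_j$ and sends $p_j$ to $T^{n+1}x$. Applying (1.1) to these two points in both orders gives $e_j\le a(p_j)e_{j+1}$ and $e_j\le b(p_{j+1})e_{j+1}$. Hence $e_j\le\sqrt{a(p_j)b(p_{j+1})}\,e_{j+1}$. Since $ab\le\frac14$ at each point,
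$$e_0\le\sqrt{a(p_0)b(p_l)}\,\Big(\prod_{j=1}^{l-1}\sqrt{a(p_j)b(p_j)}\Big)e_l\le2^{1-l}e_l\le\frac{4}{n+1}\cdot4d^2(x,p).$$

For optimality, let $C=\{x\in\ell^2:x_1\ge x_2\ge\dots\ge0\}$ and $T(x_1,x_2,\dots)=(x_2,x_3,\dots)$. For $U=T^n$ we have
$$\|Ux-y\|^2+\|Uy-x\|^2-2\|Ux-Uy\|^2=\|x-y\|^2-\|Ux-Uy\|^2+2\langle x-Ux,y-Uy\rangle.$$
The right side is nonnegative, because $U$ is nonexpansive and $x-Ux$, $y-Uy$ have nonnegative entries. So (1.1) holds with $a=b=\frac12$, and $F(T)=\{0\}$. If $x$ consists of $n+1$ ones followed by zeros, then $\|T^nx-T^{n+1}x\|=\|x\|/\sqrt{n+1}$. ∎

### 3.2. Viscosity-type proximal point algorithm

Let $\alpha_n\in(0,1)$ and $\lambda_n>0$, and let $k_n\ge1$ be integers. We study the scheme
$$\begin{cases}x_n=\alpha_ng(v_n)\oplus(1-\alpha_n)T^{k_n}v_n,\\ y_n=J^{f_N}_{\lambda_n}\circ\dots\circ J^{f_1}_{\lambda_n}x_n,\qquad n\ge1.\end{cases}\tag{3.8}$$
Its *explicit form* has $v_n=y_{n-1}$ with arbitrary $y_0\in C$, and it is always well defined. Its *implicit form* has $v_n=y_n$, and it reduces to (1.2) when $k_n=n$. For nonexpansive $T$, the implicit form has a unique solution for each $n$ by Lemma 2.1(i) and Banach's theorem.

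**Theorem 3.7.** Let $C$ be a nonempty closed convex subset of an Hadamard space. Let $f_1,\dots,f_N$ satisfy (A1)–(A4), and let $g:C\to C$ be a contraction with coefficient $\rho$. Let $T:C\to C$ be such that $\Gamma=F(T)\cap\bigcap_{i=1}^NEP(f_i,C)\ne\emptyset$. Assume one of the following:

(a) $T$ is pointwise $\Sigma$-hybrid and $\Sigma$ satisfies (V);

(b) $T$ is pairwise $\Sigma$-hybrid, $\Sigma$ satisfies (S), and $C$ is proper;

(c) every $T^n$ is pairwise $\Sigma$-hybrid, $\Sigma$ satisfies (S), and $k_n\to\infty$.

Suppose that $\alpha_n\to0$ and $\alpha_n/\lambda_n^2\to0$. For the explicit form, suppose also that $\sum\alpha_n=\infty$. Then all sequences $\{x_n\}$, $\{y_n\}$ satisfying either form of (3.8) converge strongly to the unique $w\in\Gamma$ with
$$\langle\overrightarrow{wg(w)},\overrightarrow{vw}\rangle\ge0\quad\forall v\in\Gamma.\tag{3.9}$$

*Proof.* Lemma 3.1 applies in all three cases, so $T$ is quasinonexpansive. By Lemmas 2.1(iv) and 2.4(i), $\Gamma$ is closed and convex. By Lemma 2.1(iii), (3.9) says that $w$ is a fixed point of the contraction $P_\Gamma g$. Thus $w$ exists and is unique.

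Put $z_n=T^{k_n}v_n$, $u_n^0=x_n$ and $u_n^i=J^{f_i}_{\lambda_n}u_n^{i-1}$, so that $u_n^N=y_n$. Define
$$E_n=\sum_{i=1}^Nd^2(u_n^{i-1},u_n^i),\qquad Q(z)=d^2(g(w),w)+d^2(z,w)-d^2(g(w),z).$$

**Step 1.** We bound the sequences. By Lemmas 2.1(i) and 2.4(ii),
$$d(y_n,w)\le d(x_n,w)\le(1-(1-\rho)\alpha_n)d(v_n,w)+\alpha_nd(g(w),w).\tag{3.10}$$
Choose $R>0$ with $R\ge d(g(w),w)/(1-\rho)$ and, in the explicit form, $R\ge d(y_0,w)$. Then (3.10) gives $d(y_n,w)\le R$, directly in the implicit form and by induction in the explicit form.

The ball $K$ with center $w$ and radius $R$ is convex and is invariant under $g$, $T$ and the resolvents. Hence it contains $x_n$, $u_n^i$, $g(v_n)$ and all the points $T^jv_n$. In particular $Q(z_n)\le2R^2$, and
$$d(z_n,u_n^i)\le2R\alpha_n+\sqrt{NE_n}\qquad(0\le i\le N).\tag{3.11}$$

**Step 2.** We derive a descent inequality. By (2.1),
$$d^2(x_n,w)\le(1-\alpha_n)d^2(z_n,w)+\alpha_n\big[d^2(g(v_n),w)-d^2(g(v_n),z_n)\big]+4R^2\alpha_n^2.$$
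The expression in brackets equals
$$Q(z_n)-d^2(z_n,w)+2\langle\overrightarrow{g(v_n)g(w)},\overrightarrow{z_nw}\rangle.$$
Its last term is at most $2\rho\,d^2(v_n,w)$, by Lemma 2.1(ii) and $d(z_n,w)\le d(v_n,w)$. Also, Lemma 2.4(ii) gives $d^2(y_n,w)\le d^2(x_n,w)-E_n$. Put $\beta=2(1-\rho)$. Whenever $\alpha_n\le\frac12$, we obtain
$$d^2(y_n,w)\le(1-\beta\alpha_n)d^2(v_n,w)+\alpha_nQ(z_n)+4R^2\alpha_n^2-E_n.\tag{3.12}$$

**Step 3.** Fix $\varepsilon>0$. We show that there is $\sigma>0$ such that, for all large $n$,
$$d(z_n,Tz_n)\le\sigma\quad\Longrightarrow\quad Q(z_n)\le\varepsilon+\frac{E_n}{2\alpha_n}.\tag{3.13}$$
The comparison of $E_n$ with $\alpha_n$ is as in [18, Lemma 2.2].

If the claim fails, then along a subsequence $d(z_n,Tz_n)\to0$ and $Q(z_n)>\varepsilon+E_n/(2\alpha_n)$. We work along this subsequence. Since $Q(z_n)\le2R^2$, we have $E_n\le4R^2\alpha_n$. Hence $d(z_n,u_n^i)\to0$ by (3.11), and $\sqrt{E_n}/\lambda_n\to0$. Lemma 2.4(iii) now gives
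$$\limsup_nf_i(y,u_n^i)\le0\quad\forall y\in C,\ 1\le i\le N.$$

Fix $t\in(0,1)$ with $tR^2<\varepsilon$. Put $p_n=(1-t)w\oplus tz_n$ and $p_n^i=(1-t)w\oplus tu_n^i$. After passing to a further subsequence, $\{p_n\}$ Δ-converges to some $p\in C$. By Lemma 2.1(i), each $\{p_n^i\}$ has the same Δ-limit.

Lemma 3.1 gives $p\in F(T)$. By Lemma 2.2, (A3) and $f_i(y,w)\le0$,
$$f_i(y,p)\le\liminf_nf_i(y,p_n^i)\le t\limsup_nf_i(y,u_n^i)\le0\quad\forall y\in C.$$
Thus $p\in\Gamma$ by Lemma 2.4(i). On the other hand, (2.1) gives
$$d^2(g(w),p_n)\le d^2(g(w),w)-tQ(z_n)+t^2d^2(z_n,w)\le d^2(g(w),w)-t(\varepsilon-tR^2).$$
By Lemma 2.2, $d(g(w),p)<d(g(w),w)$. This contradicts $w=P_\Gamma g(w)$.

**Step 4.** We show that there are $m\ge1$ and $A\ge0$ such that, for all large $n$,
$$Q(z_n)\le\varepsilon+\frac{E_n}{2\alpha_n}+A\sum_{j\in I_n}E_j.\tag{3.14}$$
Here $I_n=\{n\}$ in the implicit form and $I_n=\{n-m,\dots,n-1\}$ in the explicit form.

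In case (c), Lemma 3.5 gives $d(z_n,Tz_n)\to0$. So (3.14) follows from (3.13) with $m=1$ and $A=0$.

In cases (a) and (b), $T$ is chain regular by Lemmas 3.3 and 3.4. Let $m$ and $\delta$ correspond to $K$ and $\sigma$. Denote by $\mathcal B_j$ the list $v_j,Tv_j,\dots,T^{k_j-1}v_j$; the image of its last entry under $T$ is $z_j$. In the explicit form, concatenate $\mathcal B_{n-m+1},\dots,\mathcal B_n$. In the implicit form, concatenate $m$ copies of $\mathcal B_n$. In both forms, append $z_n$.

If $d(z_j,y_j)\le\delta$ for all $j\in I_n$, the result is a $\delta$-chain in $K$ with at least $m+1$ entries. Its last $m+1$ entries show that $d(z_n,Tz_n)\le\sigma$, so (3.13) applies.

Otherwise $d(z_j,y_j)>\delta$ for some $j\in I_n$. For large $n$, (3.11) then gives $E_j\ge\delta^2/(4N)$. Since $Q(z_n)\le2R^2$, (3.14) holds with $A=8NR^2/\delta^2$.

**Step 5.** We prove convergence. Write $s_n=d^2(y_n,w)$. By (3.12) and (3.14), for all large $n$,
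$$s_n+\tfrac12E_n\le(1-\beta\alpha_n)d^2(v_n,w)+2\varepsilon\alpha_n+A\alpha_n\sum_{j\in I_n}E_j.\tag{3.15}$$
In the implicit form, this gives $s_n\le2\varepsilon/\beta$ as soon as $A\alpha_n\le\frac12$.

In the explicit form, put $t_n=s_n+\sum_{j=0}^{m-1}2^{-j-1}E_{n-j}$. For large $n$ we have $2^{-j-1}+A\alpha_n\le(1-\beta\alpha_n)2^{-j}$ for $1\le j\le m$. Then (3.15) yields
$$t_n\le(1-\beta\alpha_n)s_{n-1}+2\varepsilon\alpha_n+\sum_{j=1}^m(2^{-j-1}+A\alpha_n)E_{n-j}\le(1-\beta\alpha_n)t_{n-1}+2\varepsilon\alpha_n.$$
Equivalently, $t_n-2\varepsilon/\beta\le(1-\beta\alpha_n)(t_{n-1}-2\varepsilon/\beta)$. Since $\sum\alpha_n=\infty$, we get $\limsup s_n\le\limsup t_n\le2\varepsilon/\beta$.

As $\varepsilon$ was arbitrary, $y_n\to w$ in both forms. Then $x_n\to w$ by (3.10). ∎

For the mappings of Theorem 1.2 we also obtain a residual bound.

**Corollary 3.8.** Let $T$ be any generalized asymptotically nonspreading mapping, and let the other data and parameters be as in Theorem 3.7, with $\Gamma\ne\emptyset$ and arbitrary $k_n\ge1$. Then $x_n\to w$. Moreover, with $\gamma$ as in (1.1) and $R$ as in Step 1,
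$$d(x_n,Tx_n)\le\frac{2R}{1-\sqrt\gamma}\Big(\alpha_n+\frac4{\sqrt{k_n+1}}\Big).$$

*Proof.* Convergence follows from (3.7) and case (a). Put $s=d(x_n,z_n)$ and $e=d(z_n,Tz_n)$. By (1.1),
$$d(Tx_n,z_n)\le e+d(Tx_n,Tz_n)\le e+\sqrt\gamma\,\big(d(Tx_n,z_n)+e+s\big).$$
Hence $d(x_n,Tx_n)\le s+d(Tx_n,z_n)\le(s+2e)/(1-\sqrt\gamma)$. Finally, $s\le2R\alpha_n$, and $e\le4R/\sqrt{k_n+1}$ by Theorem 3.6. ∎

Taking $N=1$, $f_1=0$, $k_n=\lambda_n=1$ and a constant $g$ gives a result of Halpern type.

**Corollary 3.9.** Let $T$ satisfy (a) or (b), with $F(T)\ne\emptyset$. Let $u,x_0\in C$, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_n=\alpha_nu\oplus(1-\alpha_n)Tx_{n-1}$ converges strongly to $P_{F(T)}u$.

### 3.3. Necessity of the coefficient conditions

**Theorem 3.10.** Let $\Sigma$ be a nonempty closed subset of the triangle. If $\Sigma$ fails (V), then case (a) of Theorem 3.7 is false for this $\Sigma$. If $\Sigma$ fails (S), then cases (b) and (c) are false for this $\Sigma$. In each case there is an example with $C$ compact in which all other hypotheses hold and both forms of (3.8) are satisfied by a constant sequence $\{x_n\}$ outside $\Gamma$.

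*Proof.* Take $N=1$, $\alpha_n=1/(n+1)$, $\lambda_n=1$ and $k_n=3n$.

First let $C$ be the tripod formed by gluing three unit segments at a common endpoint $o$, and let $T$ be the isometry that permutes the legs cyclically. Let $f_1=0$, $g\equiv u\ne o$ and $y_0=u$. Then $\Gamma=\{o\}$, while $x_n=y_n=u$ satisfies both forms of (3.8).

Suppose that (S) fails. Then $\Sigma$ contains triples $(a,0,1-a)$ and $(0,b,1-b)$. Let $U$ be $T$ or $T^2$, and let $x,y\in C$. At least one of $Ux$, $U^{-1}x$ is at distance $d(x,o)+d(o,y)$ from $y$. Therefore
$$d(Ux,Uy)=d(x,y)\le\max\{d(Ux,y),d(Uy,x)\}.$$
This also holds for $U=T^3$, which is the identity. Hence one of the two triples satisfies (1.3) for $U$ and $(x,y)$. So every $T^n$ is pairwise $\Sigma$-hybrid, and cases (b) and (c) fail.

Suppose now that (V) fails. If $(0,0,1)\in\Sigma$, the same isometry is pointwise $\Sigma$-hybrid, and case (a) fails.

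Otherwise $\Sigma$ contains both $(1,0,0)$ and $(0,1,0)$. Let $C=[0,1]$, $T1=1$ and $Tx=0$ for $x<1$. The first triple serves each $x<1$, since $Ty\le y$. The second serves $x=1$. So $T$ is pointwise $\Sigma$-hybrid. Let
$$f_1(x,y)=\tfrac12(y-1)^2-\tfrac12(x-1)^2,\qquad g\equiv0,\qquad y_0=\tfrac12.$$
Then $\Gamma=\{1\}$ and $J_1^{f_1}x=\frac12(x+1)$. The sequences $x_n=0$, $y_n=\frac12$ satisfy both forms of (3.8). ∎

**Remark 3.11.** (i) The condition $\alpha_n/\lambda_n^2\to0$ cannot be weakened to boundedness. The example of [18, Example 5.2] shows this for the explicit form, and it also works for the implicit form. Identify the plane with $\mathbb C$, and let $f_1(x,y)=\langle\mathrm ix,y-x\rangle$, $Tx=\operatorname{Re}x$, $g\equiv1$ and $\lambda_n^2=\alpha_n$. Then $\Gamma=\{0\}$ and $J_\lambda^{f_1}x=x/(1+\mathrm i\lambda)$, and (1.2) gives $x_n=(1+\alpha_n)/2\to\frac12$. In particular, an upper bound on $\lambda_n$ does not suffice in Theorem 1.2.

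(ii) The implicit form need not be solvable for mappings satisfying (1.1). Take $T$ from Example 1.1, $f_1=0$, $g\equiv1$ and $\alpha_n=1/(2n)$. The equation is $x=\alpha_n+(1-\alpha_n)Tx$. If $x\le0$, it gives $x=1$. If $x\in\{\frac12,\frac14,\frac16,\dots\}$, it gives $x=1/(4n-1)$. For any other $x$, it gives $x=1/(2n)$. Each case is contradictory. The explicit form still converges, by Corollary 3.8.

## 4. Application to optimization problems

In this section $D=d^2$, and we use the explicit form of (3.8) with $g$, $\alpha_n$ and $\lambda_n$ as in Theorem 3.7.

### 4.1. Minimization problem

Let $h_1,\dots,h_N:C\to\mathbb R$ and $h:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with a common minimizer. The bifunctions $f_i(x,y)=h_i(y)-h_i(x)$ satisfy (A1)–(A4). Suppose that $T:C\to\operatorname{dom}h$ and $\mu:C\to[\mu_0,\mu_1]\subset(0,\infty)$ satisfy
$$d^2(Tx,q)\le d^2(x,q)+2\mu(x)\big(h(q)-h(Tx)\big)\quad\forall x\in C,\ q\in\operatorname{dom}h.\tag{4.1}$$
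This covers proximal steps whose size depends on the point. In Euclidean space it also covers proximal gradient steps with backtracking [3, Lemma 2.3].

By (4.1), every fixed point of $T$ minimizes $h$. Taking $q=x$ shows that every minimizer is fixed and that $h(Tx)\le h(x)$. Put $\tau_n(x)=\sum_{j<n}\mu(T^jx)$. Summing (4.1) along the orbit, as in Güler [7], gives
$$d^2(T^nx,q)\le d^2(x,q)+2\tau_n(x)\big(h(q)-h(T^nx)\big).$$
Take $q=T^ny$, multiply by $\tau_n(y)$, and add the same inequality with $x$ and $y$ interchanged:
$$\big(\tau_n(x)+\tau_n(y)\big)d^2(T^nx,T^ny)\le\tau_n(x)d^2(T^nx,y)+\tau_n(y)d^2(T^ny,x).$$
Thus every $T^n$ is pairwise $\Sigma$-hybrid for $\Sigma=\{(a,1-a,0):\mu_0/(\mu_0+\mu_1)\le a\le1\}$, which satisfies (S). If $k_n\to\infty$ or $C$ is proper, Theorem 3.7 gives strong convergence to a common minimizer of $h,h_1,\dots,h_N$.

### 4.2. Convex feasibility problem

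Let $C_0,C_1,\dots,C_N$ be closed convex subsets of $C$ with a common point, and put $f_i(x,y)=d(y,C_i)-d(x,C_i)$ for $1\le i\le N$. Let $T:C\to C_0$ be any mapping with $d(Tx,p)\le d(x,p)$ for all $x\in C$ and $p\in C_0$.

Then $F(T)=C_0$ and $d(Tx,Ty)\le d(Tx,y)$, so case (a) applies with $\Sigma=\{(1,0,0)\}$. Hence $\{x_n\}$ converges strongly to a point of $\bigcap_{i=0}^NC_i$. For a half-space $C_0$ of a Hilbert space, for instance, $T$ may project some exterior points and reflect the others.

**Remark 4.1.** Our results extend earlier work as follows.

(i) Compared with [8, Theorem 3.1], the Lipschitz and asymptotic regularity assumptions are removed, and (1.1) is needed only for $n=1$. The algorithm may be explicit, the powers are arbitrary, and the step sizes may tend to zero subject to $\alpha_n/\lambda_n^2\to0$.

(ii) In contrast to [5, 9, 13, 18], the mapping $T$ is neither averaged nor assumed strongly quasinonexpansive. The step-size threshold itself is due to [18] in Hilbert spaces.

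(iii) Compared with the asymptotic regularity results of [10, 19], Lemma 3.3 allows variable coefficients and perturbed orbits, and Theorem 3.6 gives the optimal order under (1.1).

**Remark 4.2.** One case is not settled here. We do not know whether properness can be dropped from case (b) of Theorem 3.7.
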